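\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\C{\mathbb{C}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\p{\mathbf{p}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\bl{\boldsymbol{\lambda}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Shuffling of eigenvalues]{The dynamical spherical and Ginibre ensembles shuffle their eigenvalues in time $\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the entries of two complex $N\times N$ matrices $A,B$ be independent Ornstein--Uhlenbeck processes. The eigenvalues of $AB^{-1}$ never collide, so labels can be carried along their paths. For this dynamical spherical ensemble, and for the dynamical complex Ginibre ensemble, we prove that for all large $N$ the matrix process with labelled eigenvalues has a spectral gap bounded below independently of $N$. At equilibrium, given the initial and final matrices, the permutation of all $N$ eigenvalues becomes uniform in relative entropy after a time of order $\log N$, and not sooner. The proof rests on the conditional structure of the eigenvector overlaps.
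\end{abstract}

\maketitle

\section{Introduction}\label{S1}
The overlaps of left and right eigenvectors, introduced by Chalker and Mehlig \cite{CM}, form the covariance matrix of the eigenvalues of a non-Hermitian matrix Brownian motion \cite{BD,GW}. This is a main motivation for computing their conditional expectations, as was done for the Ginibre ensemble in \cite{ATTZ,BD}, for the spherical ensemble in \cite{D}, and for the induced spherical ensemble by Noda \cite{N}. Noda also asks for a dynamical version of the spherical model, built from two matrix Brownian motions, and for its relation to the overlaps.

We study this dynamics for the spherical ensemble ($L=0$, $n=N$ in the notation of \cite{N}) and for the Ginibre ensemble. Our question is how long the eigenvalues take to forget where they started. The eigenvalues of a Hermitian Brownian motion keep their order forever. In the plane they still do not collide, but they can pass around each other, and the motion produces a random permutation. We show that the labelled process relaxes at a rate independent of $N$, and that this permutation becomes uniform on the whole symmetric group in time of order $\log N$. These are the orders one finds for $N$ independent diffusions, although the eigenvalues form a Coulomb gas at every instant.

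The closest earlier results concern short times, a few eigenvalues, or symmetric statistics. Bourgade and Dubach \cite[Corollary 1.6]{BD} found the mean square displacement of a bulk Ginibre eigenvalue for $t<N^{-c}$, and conjectured independent Brownian limits on mesoscopic time scales. A lower bound on the displacement for i.i.d.\ initial matrices is given in \cite{CEHS}. Linear statistics are treated in \cite{BCH}, and the extreme eigenvalues in \cite{MM}. Suzuki \cite{S} determined the spectral gap of a different process, the unlabelled Langevin dynamics of the Ginibre gas. We know of no earlier bound on the gap or the mixing time of the fully labelled matrix dynamics. The Gaussian Poincar\'e inequality gives none, since it controls only functions that do not depend on the labels.

The proof compares the dynamics with the random transposition shuffle of Diaconis and Shahshahani \cite{DS}, in the manner of \cite{DSC}. The part of a function that is odd under the exchange of two eigenvalues must be small where they nearly collide. This is the Hardy inequality of Laptev and Weidl \cite{LW}; see \cite{LS} for its use in many-body problems. We carry this information to large distances by integrating by parts against the logarithmic distance between the two eigenvalues. When all pairs are treated at once, the off-diagonal overlaps cost a power of $\log N$. We remove this loss by local averaging, in the spirit of the two-block estimate of \cite{GPV}, together with a cancellation in the conditional expectation of the overlap matrix.

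\subsubsection*{Organisation of the paper}
Section~\ref{S2} introduces the dynamics and the overlaps, and Section~\ref{S3} states the results. Section~\ref{S4} contains the estimates at a fixed time. The main results are proved in Section~\ref{S5}, and Section~\ref{S6} lists some open questions.

\section{Preliminaries}\label{S2}
Throughout, $N$ is sufficiently large and $c,C>0$ are constants independent of $N$. The letter $Q$ denotes a quantity bounded by a fixed power of $\log N$. All three may change from line to line.

\subsection{The dynamical ensembles}
By eigenvalues we mean the roots of $\det(A-zB)$, in one of two cases.
\begin{description}
\item[(S) Spherical] $\X=(A,B)\in\C^{2N^2}$. We set $b(z)=1+|z|^2$.
\item[(G) Ginibre] $\X=A\in\C^{N^2}$ and $B=\sqrt N\,\mathbf 1_N$. We set $b(z)=1$.
\end{description}
We write $|\X|$ for the Euclidean norm, and let
\begin{equation}\label{OU}
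d\X_t=d\mathbf W_t-\tfrac12\X_t\,dt,
\end{equation}
where the coordinates of $\mathbf W$ are independent complex Brownian motions with $\E|W_\alpha(t)|^2=t$. The standard complex Gaussian measure is reversible. We have $\X_t=e^{-t/2}(\X_0+\mathbf W'_{e^t-1})$ for another Brownian motion $\mathbf W'$. Thus case (S) is the ratio of two matrix Brownian motions in logarithmic time.

Let $\cX$ be the set of $\X$ with $N$ distinct finite eigenvalues. Its complement is the zero set of a homogeneous polynomial. A polynomial in a complex Brownian motion is a time-changed planar Brownian motion, so a process started in $\cX$ stays there. It therefore lifts by continuity to a diffusion $\widehat\X_t$ on the $N!$-sheeted covering
\[
\widehat\cX=\{(\X,\bl):\X\in\cX,\ \bl=(\lambda_1,\dots,\lambda_N)\text{ lists the eigenvalues of }\X\}.
\]
This is the \emph{labelled process}. It is reversible for the law $\nu$ of a Gaussian $\X$ with a uniform labelling. Unless a starting point is given, $\P$ and $\E$ refer to $\nu$ or to the stationary process. We denote the semigroup by $P_t$ and the generator by $\cL$. The Dirichlet form is the closure of
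\[
\cE(f)=\E|\partial f|^2,\qquad f\in C_c^\infty(\widehat\cX,\mathbb R),
\]
where $\partial=(\partial_\alpha)$ is the holomorphic gradient in $\X$.

We use the distance and the measure
\[
d(z,w)=\frac{|z-w|}{\sqrt{b(z)b(w)}},\qquad dm(z)=\frac{d^2z}{\pi b(z)^2},
\]
so that a ball of radius $x\le1$ has mass $x^2$. Put $\ell=-\log d^2$. For a pair $e=\{i,j\}$ write $d_e=d_{ij}=d(\lambda_i,\lambda_j)$, and define $\ell_e=\ell_{ij}$ in the same way.

We recall some standard facts, see \cite{HKPV,K}. Given $\lambda_1,\dots,\lambda_k$ with $k\geq0$, the other eigenvalues form a determinantal projection process. Its intensity $\rho$ with respect to $m$ has mass $N-k$ and decreases with $k$. For $k=0$ it equals $N$ in case (S), and $N\operatorname{Prob}(\mathrm{Poisson}(N|z|^2)<N)$ in case (G). For $k=1$ it equals $N(1-(1-d^2)^{N-1})$ in case (S), and is at most $N(1-e^{-Nd^2})$ in case (G), where $d=d(z,\lambda_1)$. Hence
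\begin{equation}\label{rho}
\rho\le N,\qquad \rho(z)\le N^2d(z,\lambda_1)^2\quad\text{if }k\ge1.
\end{equation}
The correlation functions are bounded by products of intensities. If $\varphi\ge0$ or $-1\le\varphi\le0$, then
\begin{equation}\label{DPP}
\E\Bigl[\prod_{j>k}(1+\varphi(\lambda_j))\Bigm|\lambda_1,\dots,\lambda_k\Bigr]\le\exp\int\varphi\rho\,dm .
\end{equation}

\subsection{Overlaps and the Schur form}
Let $u_i,v_i$ be unit left and right null vectors of $A-\lambda_iB$. Locally $\lambda_i$ is holomorphic in $\X$, with differential $u_i^*(dA-\lambda_i\,dB)v_i/(u_i^*Bv_i)$. The bracket of $\lambda_i$ and $\bar\lambda_j$ under \eqref{OU} is $\langle\partial\lambda_i,\partial\lambda_j\rangle dt$. Set
\[
\p_i=\frac{\partial\lambda_i}{b(\lambda_i)},\qquad
\Theta_i=|\p_i|^2=\frac1{b(\lambda_i)|u_i^*Bv_i|^2},\qquad
\gamma_{ij}=\frac{|\langle\p_i,\p_j\rangle|}{\sqrt{\Theta_i\Theta_j}}\le|u_i^*u_j||v_i^*v_j| .
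\]
If $\mathcal O$ is the overlap matrix of $AB^{-1}$, then $\Theta_i=\mathcal O_{i,i}/(|Av_i|^2+|Bv_i|^2)$ in case (S), and $\Theta_i=\mathcal O_{i,i}/N$ in case (G).

The function $\log|\lambda_i-\lambda_j|$ is harmonic in $\X$, and the eigenvalues are homogeneous of degree $0$ in case (S) and of degree $1$ in case (G). This and a direct computation give
\begin{equation}\label{Lell}
\cL\ell_{ij}=\begin{cases}\Theta_i+\Theta_j&\text{(S)},\\ 1&\text{(G)},\end{cases}
\qquad
b(z)|\partial_z\ell(z,w)|=\begin{cases}\sqrt{1-d^2}/d&\text{(S)},\\ 1/d&\text{(G)}.\end{cases}
\end{equation}

Bring $A$ and $B$ to upper triangular form by a common pair of unitary matrices, with the eigenvalues in the order of their labels. In case (S) the Jacobian is
\[
\prod_{i<j}|a_{ii}b_{jj}-a_{jj}b_{ii}|^2=\prod_{i<j}r_i^2r_j^2d_{ij}^2,\qquad r_i^2=|a_{ii}|^2+|b_{ii}|^2,
\]
see \cite{ARRS}. So the $r_i^2$ are independent $\mathrm{Gamma}(N+1)$ variables, independent of $\bl$. In case (G) we use the usual Schur form and put $r_i^2=N$. In both cases the random entries above the diagonals are independent standard complex Gaussians, independent of the diagonals. Thus
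\[
Y(z)=(A-zB)/\sqrt{b(z)}
\]
is upper triangular, has standard Gaussian entries above the diagonal, and satisfies $|Y_{kk}(z)|=r_kd(z,\lambda_k)$.

Let $\xi$ be a standard exponential variable divided by an independent copy of $r_1^2$. Then $\E\xi=\E r_1^{-2}=1/N$ and $\E\xi^2\le4/N^2$. The left null vector $y$ of $Y(\lambda_a)$ with $y_a=1$ solves $y_kY_{kk}=-\sum_{j<k}y_jY_{jk}$ for $k>a$. Revealing the columns one at a time, we get
\begin{equation}\label{prod}
\Theta_a\ge\frac1{r_a^2}\prod_{k>a}\Bigl(1+\frac{\xi_{ak}}{d_{ak}^2}\Bigr),\qquad\text{with equality for }a=1.
\end{equation}
Here $\xi_{ak}$ has the law of $\xi$, given $\bl$ and the first $k-1$ columns. The equality is the product formula of \cite{BD,D} and \cite[Proposition 2.1]{N}.

The $a$-th row of $Y(z)^{-1}$ solves the same recursion, with $y_a=1/Y_{aa}(z)$. Given the diagonals, the inner product of these rows at $z$ and $w$ has mean
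\[
\frac1{Y_{aa}(z)\overline{Y_{aa}(w)}}\prod_{k>a}\Bigl(1+\frac{\omega}{Y_{kk}(z)\overline{Y_{kk}(w)}}\Bigr),\qquad \omega=\E Y_{12}(z)\overline{Y_{12}(w)} .
\]
We have $|\omega|\le1$. Taking absolute values, averaging over the $r_k$ and summing over $a$, we obtain
\begin{equation}\label{Pi}
\bigl|\E[\tr Y(z)^{-1}(Y(w)^{-1})^*\mid\bl]\bigr|\le\Pi(z,w):=\prod_{k=1}^N\Bigl(1+\frac1{Nd(z,\lambda_k)d(w,\lambda_k)}\Bigr).
\end{equation}

\subsection{Transpositions}
At each $\X\in\cX$, a function $f$ on $\widehat\cX$ is a vector indexed by the $N!$ labellings. We write $\|f\|$ for its root mean square, which is a function of $\X$, and $\|f\|_2$ for the norm in $L^2(\nu)$. For a pair $e$ of eigenvalues of $\X$, let $\tau_e$ exchange their labels, and set
\[
T_e=\tfrac12(1-\tau_e),\qquad g_e=\|T_ef\| .
\]
In expressions involving $T_e$, indices refer to an arbitrary continuous local enumeration of the eigenvalues, and $T_{ii}=0$. The $T_e$ are then locally constant orthogonal projections. Since $\tau_{jk}=\tau_{ij}\tau_{ik}\tau_{ij}$ for distinct $i,j,k$,
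\begin{equation}\label{tri}
g_{jk}\le2g_{ij}+g_{ik}.
\end{equation}

Relabelling splits $L^2(\nu)$ into isotypic components $L^2_\mu$, indexed by partitions $\mu$ of $N$. They are preserved by $P_t$ and by multiplication by functions of $\X$. Let $n_\mu=N-\mu_1$. The sum of all transpositions acts on $L^2_\mu$ as the sum of the contents of $\mu$ \cite{DS}. That sum is at most $\sum_a\binom{\mu_a}2\le N(\mu_1-1)/2$. Hence
\begin{equation}\label{kappa}
\sum_eg_e^2=\kappa_\mu\|f\|^2\quad\text{for }f\in L^2_\mu,\qquad \kappa_\mu\ge\tfrac14Nn_\mu .
\end{equation}
We also recall from \cite{DS} that $\sum_{n_\mu=n}(\dim\mu)^2\le\binom Nn^2n!\le N^{2n}$.

\section{Main results}\label{S3}
The following statements hold in both cases (S) and (G) for all $N\ge N_0$. The constants $c,C,N_0$ are absolute.

\begin{thm}[Spectral gap]\label{ThmGap}
Every $f$ in the domain of $\cE$ satisfies
\[
c\operatorname{Var}_\nu(f)\le\cE(f).
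\]
\end{thm}

No symmetry in the eigenvalues is assumed here. The order is optimal, since linear functions of $\X$ show that the gap is at most $1/2$.

For the stationary process, rank the eigenvalues by modulus. Define $\sigma_t\in S_N$ by requiring that the path with rank $i$ at time $0$ has rank $\sigma_t(i)$ at time $t$. Let
\[
H_N(t)=\E\,\operatorname{Ent}\bigl(\operatorname{Law}(\sigma_t\mid\X_0,\X_t)\bigm|\operatorname{Unif}(S_N)\bigr),
\]
where $\operatorname{Ent}$ is the relative entropy. This quantity does not depend on the ranking rule.

\begin{thm}[Shuffling time]\label{ThmMix}\leavevmode
\begin{itemize}
\item[(I)] From any starting point in $\widehat\cX$, the law of $\widehat\X_t$ is within $N^{-5}$ of $\nu$ in total variation for all $t\ge C\log N+2\log(1+|\X_0|)$.
\item[(II)] For the stationary process,
\[
H_N(t)\ge\sqrt N\quad\text{if }t\le c\log N,\qquad H_N(t)\le\frac1N\quad\text{if }t\ge C\log N .
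\]
\end{itemize}
\end{thm}

\begin{cor}[Monodromy of a random loop]\label{CorLoop}
Fix $\X_0\in\cX$ and $t\ge C\log(N+|\X_0|)$, and condition \eqref{OU} on $\X_t=\X_0$. The permutation of the eigenvalues along this loop is within $N^{-4}$ of the uniform law on $S_N$ in total variation.
\end{cor}

In particular, as $N\to\infty$, the cycle lengths of this permutation divided by $N$ converge to the Poisson--Dirichlet law of parameter one. The gap and the upper bounds all come from one inequality.

\begin{prop}\label{PropMain}
There is a locally bounded function $W\ge0$ on $\cX$, with $\E W\le N^{-1/2}$, such that for every $\mu\ne(N)$ and every $f\in C_c^\infty(\widehat\cX)\cap L^2_\mu$,
\begin{equation}\label{main}
\frac1{n_\mu}\cE(f)+\E[Wf^2]\ge c\,\E f^2 .
\end{equation}
\end{prop}

\section{Finite $N$ estimates}\label{S4}
We fix the scale $s=(\log N)^{-4}$. The symbol $\Err(f)$ denotes any term $\E[Vf^2]$, where $V\ge0$ is a locally bounded function on $\cX$ that does not depend on $f$ or $\mu$, and $\E V\le Q/N$.

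\subsection{Bounds on the overlaps}
\begin{lem}\label{LemMom}
We have $\E\Theta_1\le C$. For $0<\epsilon<1$,
\[
\E\bigl[|\partial\ell_{12}|^3;\,d_{12}\ge\epsilon\bigr]\le N^C\epsilon^{-2}.
\]
\end{lem}
\begin{proof}
Condition on $\lambda_1$ and write $d=d(\cdot,\lambda_1)$. By \eqref{rho}, $\int(Nd^2)^{-1}\rho\,dm\le\log N+2$. So \eqref{prod} and \eqref{DPP} give $\E\Theta_1\le e^2$.

Next, $\E(1+\xi/d^2)^{3/2}\le1+\varphi$ with $\varphi=C(Nd^2)^{-1}+C(Nd^2)^{-3/2}$, and $\int\varphi\rho\,dm\le C\log N$. Therefore
\[
\E[\Theta_1^{3/2}\mid\lambda_1,\lambda_2]\le N^C(1+d_{12}^{-3}).
\]
By \eqref{Lell}, $|\partial\ell_{12}|\le(\sqrt{\Theta_1}+\sqrt{\Theta_2})/d_{12}$. By \eqref{rho}, the density of $x=d_{12}^2$ is at most $2Nx$. The claim follows from $\int_{\epsilon^2}^1x^{-2}dx\le\epsilon^{-2}$.
\end{proof}

\begin{lem}\label{LemGood}
For every $p>0$ there is an event $\cG\subset\cX$ with $\P(\cG^c)\le N^{-p}$ on which the following hold, with constants depending on $p$.
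\begin{itemize}
\item[(a)] For all $i$ and $x>0$,
\[
\#\{j:d_{ij}\le x\}\le C(Nx^2+\log N),\qquad\#\{j:0.6s\le d_{ij}\le0.9s\}\ge cNs^2 .
\]
At most $N^{9/10}$ pairs have $d_e\le N^{-3/5}$. In case (G), all $|\lambda_i|\le2$.
\item[(b)] $\gamma_{ij}\le(1+cNd_{ij}^2/\log N)^{-1}$, and $\sum_j\gamma_{ij}\le\Lambda:=C\log^2N$.
\item[(c)] There is a set $I$ of at least $N/2$ indices such that $\cL\ell_{ij}\ge c$ for all $i\in I$ and $j\ne i$.
\end{itemize}
\end{lem}
\begin{proof}
(a) In case (G), the formula for the intensity shows that $\max|\lambda_i|\le1+N^{-1/4}$ except with probability smaller than any power of $N$. It also shows that the intensity is at least $N/2$ on $|z|\le1-N^{-1/4}$. The two counting bounds now follow from \eqref{DPP} with $k=1$, taking for $\varphi$ the indicator of a ball, or $-1/2$ times that of the annulus. We take a union bound over $i$ and dyadic $x$.

The $k$-th moment of the number of pairs with $d_e\le N^{-3/5}$ is at most $C_kN^{4k/5}$. Indeed, $k$ pairs form a graph with at most $k$ components, and a component with $v\ge2$ vertices contributes at most $N\cdot N^{-(v-1)/5}$. Now apply Markov's inequality.

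(b) The leading $2\times2$ Schur block shows that, given $\bl$, the variable $|v_1^*v_2|^2$ has the law of $(1+d_{12}^2/\xi)^{-1}$; in case (G) this is in \cite{BZ,BD}. By transposition the same holds for $|u_1^*u_2|^2$. The tail of $\xi$ gives the first bound. The second follows from (a) by summing over dyadic annuli.

(c) By \eqref{Lell}, it suffices to show in case (S) that half of the $\Theta_i$ are bounded below. Let $k=\lceil\log N\rceil$, and condition on points $\lambda_1,\dots,\lambda_k$ at mutual distance at least $N^{-1/4}$. Put $\phi_a=(1+Nd(\cdot,\lambda_a)^2)^{-1}$ and $\phi=\sum_{a\le k}\phi_a$. Since $\phi_a\phi_{a'}\le4N^{-1/2}(\phi_a+\phi_{a'})$ for $a\ne a'$,
\[
N\int\phi\,dm=k\log(N+1),\qquad N\int\phi^2\,dm\le2k .
\]
For $j>k$ we have $\prod_{a\le k}(1+\xi_{aj}/d_{aj}^2)\ge1+Z$, where $Z=\sum_aN\xi_{aj}\phi_a(\lambda_j)$. Given $\bl$ and the earlier columns, $Z$ has mean $\phi(\lambda_j)$ and second moment at most $4\phi(\lambda_j)^2$. So $(1+Z)^{-1}$ has conditional mean at most $1-\varphi(\lambda_j)$, where $\varphi=(\phi-4\phi^2)_+$.

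The conditional intensity is at most $N$ and has mass $N-k$. Hence $\int\varphi\rho\,dm\ge k\log(N+1)-9k$. Since $\E r_a^2=N+1$, \eqref{prod} and \eqref{DPP} give
\[
\E\Bigl[\prod_{a\le k}\Theta_a^{-1}\Bigm|\lambda_1,\dots,\lambda_k\Bigr]\le e^{9k}.
\]
Suppose that $\X$ satisfies (a) and that $\Theta_i<c$ for at least $N/2$ indices. With probability at least $3^{-k}$, the first $k$ labels fall on such eigenvalues at mutual distance at least $N^{-1/4}$. The set of these $\X$ therefore has probability at most $(3ce^9)^k$, which is less than $N^{-p-1}$ for small $c$.
\end{proof}

Each vector $\p_i$ typically has length of order one. The next lemma shows that their smooth linear combinations cancel almost completely.

\begin{lem}\label{LemCancel}
There is a function $\Upsilon(\bl)$ with $\E\Upsilon\le C\log N$ and the following property. Let $\alpha$ be a locally Lipschitz function on $\C$, possibly depending on $\bl$, with $\alpha(z)=O(|z|^{-2})$ and $b^2|\partial_{\bar z}\alpha|\le1$. In case (G), assume that it is supported in $|z|\le3$. Then
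\[
\E\Bigl[\Bigl|\sum_k\alpha(\lambda_k)\partial\lambda_k\Bigr|^2\Bigm|\bl\Bigr]\le\Upsilon(\bl).
\]
\end{lem}
\begin{proof}
Let
\[
G(z)=\partial\log\det(A-zB)=\partial\log\det B+\sum_k\frac{\partial\lambda_k}{\lambda_k-z}.
\]
The Cauchy--Pompeiu formula and $\int\partial_{\bar z}\alpha\,d^2z=0$ give
\[
\sum_k\alpha(\lambda_k)\partial\lambda_k=\int b^2(\partial_{\bar z}\alpha)\,G\,dm .
\]
We expand the square as a double integral, restricted to $|z|,|w|\le3$ in case (G). The product $\langle G(z),G(w)\rangle$ is $\tr Y(z)^{-1}(Y(w)^{-1})^*$ times a deterministic factor of modulus at most one.

On $d(z,w)\ge N^{-4}$ we use \eqref{Pi}. For $d_0=d(z,w)\le1$,
\[
\int\frac{\rho(x)\,dm(x)}{Nd(z,x)d(w,x)}\le2\log(1/d_0)+C .
\]
Indeed, the points within $d_0$ of $z$ or $w$ contribute $O(1)$, and elsewhere we use the arithmetic-geometric mean inequality. By \eqref{DPP}, $\E\Pi(z,w)\le Cd(z,w)^{-2}$, and the integral of this bound is at most $C\log N$.

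On $d(z,w)<N^{-4}$ we use the partial fraction expansion of $(A-zB)^{-1}$, which gives $|G(z)|\le\sum_k\sqrt{\Theta_k}/d(z,\lambda_k)$. This region contributes at most $CN^{-3}\sum_k\Theta_k$, whose mean is bounded by Lemma~\ref{LemMom}.
\end{proof}

\subsection{Near a collision}
\begin{lem}\label{LemColl}
There is a constant $K$ such that, with $\epsilon=N^{-50K}$, every $f\in C_c^\infty(\widehat\cX)$ satisfies
\[
\E\sum_{\epsilon\le d_e\le2\epsilon}|\partial\ell_e|^2g_e^2\le C\cE(f)+\Err(f).
\]
\end{lem}
\begin{proof}
Let $\delta=N^{-K}$ with $K\ge2$, so that $\epsilon=\delta^{50}$. Let $M$ be the Lebesgue integral of $\|(A-zB)^{-1}\|_{\mathrm{HS}}^2$ over the set where $|z|\le2/\delta$ and $\min_kd(z,\lambda_k)\ge\delta^4$. Call a pair $e$ with $\epsilon\le d_e\le2\epsilon$ \emph{regular} if
\begin{gather*}
\max_k|\lambda_k|\le\delta^{-1},\qquad d_{e'}\ge\delta\ \text{ for all }e'\ne e,\\
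|\X|\le\delta^{-2},\qquad M\le\delta^{-27},\qquad\Theta_i\ge\delta\epsilon^{-2}\ \text{ for }i\in e .
\end{gather*}

\emph{Step 1: irregular pairs.} We claim that
\begin{equation}\label{irr}
\P\bigl(\epsilon\le d_{12}\le2\epsilon,\ \{1,2\}\text{ is not regular}\bigr)\le N^C\epsilon^4\delta,
\end{equation}
with $C$ independent of $K$. By \eqref{rho}, $\P(d_{12}\le2\epsilon\mid\lambda_1)\le CN\epsilon^4$. For the first two conditions, bound the correlation functions by products of intensities, and note that $\{|z|>1/\delta\}$ has mass at most $N\delta^2$. If the first condition holds, the Schur form gives $\E[|\X|^2\mid\bl]\le N^C\delta^{-2}$. By \eqref{Pi} and \eqref{DPP},
\[
\E[M\mid\lambda_1,\lambda_2]\le C\delta^{-2}\cdot\delta^{-16}\cdot\delta^{-8}.
\]
Markov's inequality then handles the third and fourth conditions. Finally, $\Theta_1\ge\xi_{12}/(4r_1^2\epsilon^2)$ by \eqref{prod}, and $\P(\xi_{12}\le4\delta r_1^2\mid\bl)\le CN^2\delta$. This proves \eqref{irr}.

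By H\"older's inequality and Lemma~\ref{LemMom}, the sum of $|\partial\ell_e|^2$ over the irregular pairs has mean at most $N^C\delta^{1/3}$. We fix $K$ so that this is at most $1/N$. Since $g_e\le\|f\|$, these pairs contribute $\Err(f)$.

\emph{Step 2: locating the collision.} Let $\{1,2\}$ be regular at $\X$. The discs $|z-\lambda_k|\le\delta/3$, $k\ne2$, are disjoint, and the first one contains $\lambda_2$. By subharmonicity and the bound on $M$, the norm of $(A-zB)^{-1}$ is at most $\delta^{-15}$ on their boundaries. So each disc keeps its number of eigenvalues on the ball of radius $\delta^{20}$ about $\X$.

On this ball $D=(\lambda_1-\lambda_2)^2$ and $\lambda_1+\lambda_2$ are holomorphic, $|D|\le1$, and the complement of $\cX$ is $\{D=0\}$. At $\X$, Cauchy's estimate gives $|\partial(\lambda_1+\lambda_2)|\le\delta^{-20}$, whereas $|\partial\lambda_i|\ge\delta^{1/2}/\epsilon$ for $i=1,2$. Hence $|\partial(\lambda_1-\lambda_2)|\ge|\partial\lambda_i|$. It follows that, at $\X$,
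\[
|\partial D|\ge2\delta^{1/2},\qquad|D|\le16\delta^{96},\qquad|\partial\ell_{12}|\le C|\partial D|/|D| .
\]

The coordinates $\alpha$ with $|\partial_\alpha D|\ge|\partial D|/(2N)$ carry at least half of $|\partial D|^2$. Take such an $\alpha$, and let $D(\zeta)$ be the value of $D$ after adding $\zeta$ to that coordinate. Then $|D'(0)|\ge\delta$. For $|\zeta|\le r:=\delta^{42}$, Cauchy's estimates give
\[
|D(\zeta)-D(0)-D'(0)\zeta|\le2\delta^{-40}|\zeta|^2\le\tfrac12|D'(0)\zeta| .
\]
By Rouch\'e's theorem $D$ has exactly one zero $\zeta_0$ in this disc, and it is simple. Moreover,
\begin{equation}\label{zeta}
|\zeta_0|\le2|D|/|\partial_\alpha D|<r/4 .
\end{equation}

\emph{Step 3: the Hardy inequality.} Fix a complex line in the direction $\alpha$. Consider its points $\zeta_0\notin\cX$, of norm at most $2\delta^{-2}$, such that the punctured disc of radius $r/2$ about $\zeta_0$ lies in $\cX$ and has a transposition $\tau_e$ as its monodromy. The discs of radius $r/4$ about these points are disjoint. On each of them the Gaussian density varies by a factor at most two.

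The vector $T_ef$ changes sign after one turn around $\zeta_0$, so its angular frequencies lie in $\mathbb Z+\frac12$. As in \cite{LW}, integration over such a disc gives
\[
\int\frac{g_e^2}{|\zeta-\zeta_0|^2}\,d^2\zeta\le C\int\|\partial_\alpha f\|^2\,d^2\zeta .
\]
By \eqref{zeta}, the point $\X$ of Step 2 lies in one of these discs, and there $|\partial_\alpha D|/|D|\le2/|\zeta-\zeta_0|$. We integrate over the lines and sum over $\alpha$. This bounds the contribution of the regular pairs by $C\cE(f)$.
\end{proof}

\section{Proof of main results}\label{S5}
We fix $\epsilon$ as in Lemma~\ref{LemColl}. By Lemma~\ref{LemMom} and H\"older's inequality, we can then fix $p\geq1$ in Lemma~\ref{LemGood} so large that
\begin{equation}\label{offG}
\E\Bigl[\mathbf 1_{\cG^c}\sum_{d_e\ge\epsilon}|\partial\ell_e|^2\Bigr]\le N^{-3}.
\end{equation}
For $a>0$, let $\chi_a(\ell)\in[0,1]$ be a smooth function with $|\chi_a'|\le1$ that equals $0$ when $d\le a$ and $1$ when $d\ge2a$.

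Let $f\in C_c^\infty(\widehat\cX)$, and let $\psi(\ell)$ be a Lipschitz function with $0\le\psi\le Q$ that vanishes when $d\le\epsilon$. Put
\[
\Omega f=\sum_e\psi(\ell_e)\,\partial\ell_e\otimes T_ef .
\]
Integration by parts gives
\begin{equation}\label{IBP}
\begin{split}
\E\sum_e\bigl(\psi(\ell_e)\cL\ell_e+\psi'(\ell_e)|\partial\ell_e|^2\bigr)g_e^2
&=-2\,\E\re\langle\Omega f,\partial f\rangle\\
&\le2\,\E\bigl[\|\Omega f\|\|\partial f\|;\cG\bigr]+\cE(f)+\Err(f).
\end{split}
\end{equation}
On $\cG^c$ we used $\|\Omega f\|^2\le QN^2\|f\|^2\sum_{d_e\ge\epsilon}|\partial\ell_e|^2$ and \eqref{offG}. We apply \eqref{IBP} first at distances below $4s$, and then at distances above $2s$.

\subsection{Short distances}
\begin{lem}\label{LemShort}
Let $\cH=\sum_{2\epsilon\le d_e\le4s}|\partial\ell_e|^2g_e^2$. Then
\[
\E\cH\le CNs^2(\log N)^4\,\cE(f)+\Err(f).
\]
\end{lem}
\begin{proof}
Let $n_e$ and $\hat\p_i$ be the unit vectors in the directions of $\partial\ell_e$ and $\p_i$. Since $n_{ij}$ lies in the span of $\hat\p_i$ and $\hat\p_j$, every vector $x$ satisfies
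\[
|\langle n_{ij},x\rangle|^2\le\frac{|\langle\hat\p_i,x\rangle|^2+|\langle\hat\p_j,x\rangle|^2}{1-\gamma_{ij}} .
\]
We work on $\cG$. By Lemma~\ref{LemGood}, $\sum_i|\langle\hat\p_i,x\rangle|^2\le\Lambda|x|^2$, and
\[
\sum_{j:\,N^{-3/5}<d_{ij}\le4s}\frac1{1-\gamma_{ij}}\le CNs^2+QN^{1/5}.
\]
There are at most $N^{9/10}$ closer pairs. Hence
\begin{equation}\label{frame}
\sum_{d_e\le4s}|\langle n_e,x\rangle|^2\le CNs^2(\log N)^2|x|^2 .
\end{equation}

Take $\psi(\ell)=\chi_\epsilon(\ell)(\ell+2\log4s)_+$, which is at most $C\log N$, and set
\[
\cH'=\sum_{d_e\le4s}\chi_\epsilon(\ell_e)|\partial\ell_e|^2g_e^2\ge\cH .
\]
Since $\cL\ell_e\ge0$, Lemma~\ref{LemColl} shows that the left side of \eqref{IBP} is at least $\E\cH'-C(\log N)\cE(f)-\Err(f)$. The bound \eqref{frame} controls the norm of the Gram matrix of the $n_e$, so $\|\Omega f\|^2\le CNs^2(\log N)^4\cH'$ on $\cG$. Therefore
\[
2\|\Omega f\|\|\partial f\|\le\tfrac12\cH'+CNs^2(\log N)^4\|\partial f\|^2
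\]
on $\cG$, and the lemma follows.
\end{proof}

\subsection{Long distances: proof of Proposition~\ref{PropMain}}
Let $f\in C_c^\infty(\widehat\cX)\cap L^2_\mu$, and now take $\psi(\ell)=\chi_{2s}(\ell)(2+\arctan\ell)$. Set
\[
w_e=1+\ell_e^2,\qquad\cA=\sum_e\chi_{2s}(\ell_e)w_e^{-1}|\partial\ell_e|^2g_e^2 .
\]

\emph{Step 1: the left side of \eqref{IBP}.} On $\cG$, for each pair $\{j,k\}$ there are at least $N/3$ indices $i\in I$ with $d_{ij},d_{ik}\ge4s$. We square \eqref{tri}, average over these $i$, and sum over $\{j,k\}$. By \eqref{kappa},
\[
\kappa_\mu\|f\|^2\le C\sum_{i\in I}\ \sum_{j:\,d_{ij}\ge4s}g_{ij}^2\le C\sum_e\psi(\ell_e)(\cL\ell_e)g_e^2 .
\]
Hence \eqref{IBP} gives
\begin{equation}\label{step1}
c\kappa_\mu\E[f^2;\cG]+\E\cA\le4\E\cH+2\,\E\bigl[\|\Omega f\|\|\partial f\|;\cG\bigr]+\cE(f)+\Err(f).
\end{equation}

\emph{Step 2: local averaging.} In Steps 2 and 3 we work on $\cG$. Let
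\[
q_{ij}=\psi(\ell_{ij})\,b(\lambda_i)\,\partial_z\ell(\lambda_i,\lambda_j),\qquad q_{ii}=0,
\]
so that $\Omega f=\sum_{i,j}q_{ij}\,\p_i\otimes T_{ij}f$. Note that $q_{ij}=0$ unless $d_{ij}>2s$. By Lemma~\ref{LemGood}(a) and \eqref{Lell},
\begin{equation}\label{rows}
\sum_j|q_{ij}|\le CN,\qquad\sum_{j:\,d_{ij}>2s}w_{ij}\le CN .
\end{equation}

Fix a Lipschitz function $\vartheta$ with $\mathbf 1_{[0.6,0.9]}\le\vartheta\le\mathbf 1_{[0.5,1]}$. With the constant $c$ of Lemma~\ref{LemGood}(a), put
\[
\eta(z,w)=\frac{\vartheta(d(z,w)/s)}{\max\{cNs^2,\sum_j\vartheta(d(z,\lambda_j)/s)\}},\qquad\eta_{kk'}=\eta(\lambda_k,\lambda_{k'}).
\]
Then $\sum_{k'}\eta_{kk'}=1$ and $\eta_{kk'}\le C/(Ns^2)$, and $\eta_{kk'}=0$ unless $s/2\le d_{kk'}\le s$. We compare $\Omega f$ with
\[
\widetilde\Omega f=\sum_{k',l}J_{k'l}\otimes T_{k'l}f,\qquad J_{k'l}=\sum_k\eta_{kk'}q_{kl}\,\p_k .
\]
Here $J_{k'l}=\sum_k\alpha(\lambda_k)\partial\lambda_k$, where
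\[
\alpha(z)=\eta(z,\lambda_{k'})\,\psi(\ell(z,\lambda_l))\,\partial_z\ell(z,\lambda_l).
\]
This function depends only on $\bl$, is $O(|z|^{-2})$, and satisfies $b^2|\partial_{\bar z}\alpha|\le Q/N$. In case (G) it is supported in $|z|\le3$ as soon as all $|\lambda_i|\le2$. So Lemma~\ref{LemCancel} gives $\E[\sum_{k',l}|J_{k'l}|^2;\cG]\le Q$. By the Cauchy--Schwarz inequality and \eqref{kappa},
\begin{equation}\label{smooth}
\frac1N\E\bigl[\|\widetilde\Omega f\|^2;\cG\bigr]\le\kappa_\mu\Err(f).
\end{equation}

\emph{Step 3: the averaging error.} We claim that, on $\cG$,
\begin{equation}\label{key}
\|\Omega f\|^2\le\|\widetilde\Omega f\|^2+C_1N(\cA+\Lambda^2\cH)
\end{equation}
for a constant $C_1\ge1$. Put
\[
x_{ij}=\sqrt{\Theta_i}\,|q_{ij}|\,g_{ij},\qquad y_i=\sum_jx_{ij},\qquad z_k=\sqrt{\Theta_k}\sum_{k'}\eta_{kk'}g_{kk'} .
\]
If $d_{ij}\ge s/2$, then $\gamma_{ij}\le Q/N$. For such pairs $|a\p_i+a'\p_j|^2\ge\frac12(|a|^2\Theta_i+|a'|^2\Theta_j)$ for all $a,a'\in\C$. It follows that $\sum_{i\ne j}x_{ij}^2/w_{ij}\le C\cA$, and that $\Theta_k\le Cs^2|\partial\ell_{kk'}|^2$ whenever $\eta_{kk'}\ne0$. With \eqref{rows} and the Cauchy--Schwarz inequality, this yields
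\begin{equation}\label{xyz}
\sum_{i,j}x_{ij}^2\le Q\cA,\qquad\sum_iy_i^2\le CN\cA,\qquad\sum_kz_k^2\le\frac CN\cH .
\end{equation}

We expand $\langle\Omega f,\Omega f-\widetilde\Omega f\rangle$ as a sum over $i,j,k,k',l$. In every nonzero term $k,k',l$ are distinct, and
\begin{equation}\label{conj}
|\langle T_{ij}f,(T_{kl}-T_{k'l})f\rangle|\le4g_{ij}g_{kk'}+2g_{ij}g_{kl}\,\mathbf 1_{\{i,j\}\cap\{k,k',l\}\ne\emptyset}.
\end{equation}
If the two sets meet, this follows from \eqref{tri}. If they do not, $T_{ij}$ commutes with $T_{kl}$ and with $\tau=\tau_{kk'}$, and $T_{k'l}=\tau T_{kl}\tau$. With $F=T_{ij}f$, the left side is then
\[
|\langle F,T_{kl}F\rangle-\langle\tau F,T_{kl}\tau F\rangle|\le2\|F\|\|F-\tau F\|\le4g_{ij}g_{kk'} .
\]

By \eqref{rows}, the first term of \eqref{conj} contributes at most
\[
CN\sum_{i,k}\gamma_{ik}y_iz_k\le C\sum_iy_i^2+N^2\Lambda^2\sum_kz_k^2 .
\]
The second term contributes $2\sum\gamma_{ik}\eta_{kk'}x_{ij}x_{kl}$, summed over the indices for which the two sets meet. There are three cases.
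\begin{itemize}
\item The terms with $i=k$ give $2\sum_iy_i^2$.
\item The terms with $j=l$ give at most $2\Lambda\sum_{i,j}x_{ij}^2$.
\item Each of the conditions $j=k$, $j=k'$, $i=k'$, $i=l$ forces $d_{ik}\ge s/2$ in a nonzero term, so that $\gamma_{ik}\eta_{kk'}\le Q/N^2$. For fixed $(i,j)$, and also for fixed $(k,l)$, there are at most $4N^2$ such terms. They give at most $Q\sum_{i,j}x_{ij}^2$.
\end{itemize}
By \eqref{xyz} we conclude that $\|\Omega f\|^2\le\|\Omega f\|\|\widetilde\Omega f\|+CN(\cA+\Lambda^2\cH)$. This proves \eqref{key}.

\emph{Step 4: conclusion.} By \eqref{key}, on $\cG$,
\[
2\|\Omega f\|\|\partial f\|\le C_1N\|\partial f\|^2+\cA+\Lambda^2\cH+N^{-1}\|\widetilde\Omega f\|^2 .
\]
We insert this in \eqref{step1} and cancel $\E\cA$. Since $\Lambda^2s^2(\log N)^4\le C$, Lemma~\ref{LemShort} and \eqref{smooth} give
\[
c\kappa_\mu\E f^2\le CN\cE(f)+\kappa_\mu\Err(f).
\]
Here $\E[f^2;\cG^c]$ has been included in $\Err(f)$. Dividing by $\kappa_\mu\ge Nn_\mu/4$ proves \eqref{main}. \qed

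\subsection{Proof of Theorem~\ref{ThmGap}}
Let $Z_t=\int_0^tW(\X_u)\,du$. For $\re\theta\ge0$ define
\[
P_t^\theta f=\E\bigl[e^{-\theta Z_t}f(\widehat\X_t)\bigm|\widehat\X_0\bigr].
\]
For $\theta>0$ this is the semigroup of the form $\cE(f)+\theta\E[Wf^2]$, which has $C_c^\infty(\widehat\cX)$ as a core \cite[Section 6.1]{FOT}. By Proposition~\ref{PropMain},
\begin{equation}\label{FK}
\|P_t^\theta\|_{L^2_\mu\to L^2_\mu}\le e^{-c\theta t}\qquad\text{for }0<\theta\le n_\mu .
\end{equation}

Take $t=\log4$, so that $\X_0$ and $\X_t$ have correlation $1/2$. Nelson's hypercontractive inequality \cite{Ne} gives $\E[F_1(\X_0)F_2(\X_t)]\le\|F_1\|_{3/2}\|F_2\|_{3/2}$. Given the path of $\X$, the initial and the final labelling are each uniform. The Cauchy--Schwarz and H\"older inequalities therefore give, for $f,h\in L^2(\nu)$,
\[
|\E[h(P_t-P_t^1)f]|\le\E\bigl[\|h\|(\X_0)\,\|f\|(\X_t)\,(1-e^{-Z_t})\bigr]\le\|h\|_2\|f\|_2(t\,\E W)^{1/4}.
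\]
By \eqref{FK} with $\theta=1$, the norm of $P_t$ on $\bigoplus_{\mu\ne(N)}L^2_\mu$ is at most $e^{-ct}+CN^{-1/8}\le e^{-ct/2}$. On $L^2_{(N)}$, which consists of the functions of $\X$ alone, the gap is $1/2$. The spectral theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmMix}}
(I) The bound \eqref{FK} also holds for $P_t^{\theta+iy}$ with $y$ real. Indeed, this operator is the weak limit of $(P^\theta_{t/k}e^{-iyWt/k})^k$, because the Riemann sums for $Z_t$ converge in $L^1$.

Fix a smooth function $0\le\phi\le1$ supported in $[-1,1]$, with $\phi(0)=1$, and let
\[
R_tf=\E\bigl[\phi(Z_t)f(\widehat\X_t)\bigm|\widehat\X_0\bigr].
\]
Fourier inversion applied to $e^{nx}\phi(x)$ gives $\phi(x)=\int e^{-(n+iy)x}\phi_n(y)\,dy$, with $\int|\phi_n|\le Ce^{2n}$. Hence the norm of $R_t$ on $L^2_\mu$ is at most $Ce^{(2-ct)n_\mu}$ for $\mu\ne(N)$.

Suppose first that $\X_0$ is standard Gaussian and is labelled in an arbitrary way. The density $F$ of $\widehat\X_0$ with respect to $\nu$ has mean one over the labellings of each $\X$. There it is a convex combination of normalised point masses, so its component in $L^2_\mu$ has norm at most $\dim\mu$. For $t=C\log N$ with $C$ large,
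\[
\|R_t(F-1)\|_2^2\le C\sum_{n\ge1}N^{2n}e^{(4-2ct)n}\le N^{-2}.
\]
Moreover,
\[
\|P_tF-R_tF\|_1=\|1-R_t1\|_1=\E[1-\phi(Z_t)]\le CtN^{-1/2}.
\]
So the law of $\widehat\X_t$, which has density $P_tF$, is within $QN^{-1/2}$ of $\nu$.

Now let $\X_0$ be deterministic. Then $\X_t$ is Gaussian with mean $e^{-t/2}\X_0$ and variance $1-e^{-t}$. By Pinsker's inequality it is within $N^{-6}$ of the standard Gaussian for all $t\ge t_1:=2\log(1+|\X_0|)+15\log N$. Combining this with the previous paragraph, we find $t_2=C\log N$ such that, from every starting point with $|\X_0|\le N^2$, the law of $\widehat\X_{t_2}$ is within $N^{-1/3}$ of $\nu$.

From a general starting point, wait for time $t_1$. Then couple the process with a stationary copy in $18$ rounds of length $t_2$. The probability that either copy begins some round outside $|\X|\le N^2$ is $O(N^{-6})$. A round in which both begin inside fails with probability at most $2N^{-1/3}$. The total failure probability is $O(N^{-6})$, which proves (I).

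(II) Let $t\geq C\log N$. By (I), the total variation distance $\Delta$ between $\operatorname{Law}(\sigma_t\mid\X_0,\X_t)$ and the uniform law has mean $O(N^{-5})$. The relative entropy is at most $(1+\log N!)\Delta$. This gives the upper bound.

For the lower bound let $h(z)=\re z/(1+|z|^2)$. We have $\E h(\lambda_1)=0$ and $\E h(\lambda_1)^2\ge c$. The function $h(\lambda_1)$ is bounded and smooth, and its energy is at most $C\E\Theta_1\le C$. Since the process does not explode, it belongs to the domain of $\cE$. Jensen's inequality for its spectral measure gives
\[
\E\bigl[h(\lambda_1(0))h(\lambda_1(t))\bigr]\ge ce^{-Ct}.
\]
Set
\[
S=\sum_ih(\lambda_i(0))h(\lambda_i(t))-\frac1N\sum_ih(\lambda_i(0))\sum_jh(\lambda_j(t)).
\]
The eigenvalues are determinantal, so $\E(\sum_ih(\lambda_i))^2\le N$. Thus $\E S\ge cNe^{-Ct}-1$.

Given $\X_0$ and $\X_t$, the variable $S$ is a function of $\sigma_t$. Under the uniform law it is centred, and Azuma's inequality bounds the mean of $e^{\theta S}$ by $e^{CN\theta^2}$. The entropy inequality gives $H_N(t)\ge\theta\,\E S-CN\theta^2$ for all $\theta$. Therefore $H_N(t)\ge c(\E S)^2/N$, which is at least $\sqrt N$ for $t\le c\log N$. \qed

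\subsection{Proof of Corollary~\ref{CorLoop}}
Let $p_t$ be the transition density of \eqref{OU} with respect to the Gaussian measure. On $[0,t/2]$ the loop has density $p_{t/2}(\X_{t/2},\X_0)/p_t(\X_0,\X_0)$ with respect to the free process. By Mehler's formula, for $C$ large this density is $1+O(N^{-5})$ on the event $|\X_{t/2}|\le N^2$, which has probability $1-O(N^{-6})$. By Theorem~\ref{ThmMix}(I), the labelled midpoint of the loop is within $O(N^{-5})$ of $\nu$. Given $\X_{t/2}$, the second half of the loop is independent of the labelling, and it carries a uniform labelling to a uniform labelling. \qed

\section{Concluding remarks}\label{S6}
We have found the order of the relaxation time and of the shuffling time for the spherical and Ginibre dynamics. Our arguments leave three questions open.
\begin{enumerate}
\item The constants are not sharp. For the interchange process on a graph, the gap with all labels equals the gap with one label \cite{CLR}. Is the same true here? Does $\sigma_t$ exhibit a cutoff? Our lower bound of order $\log N$ for $\sigma_t$ is proved in relative entropy, not in total variation.
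\item We have not treated the induced ensembles of \cite{N} with $L>0$ or $n>N$. Their Langevin dynamics add a drift term to \eqref{Lell} that has no definite sign. The weakly non-unitary regime is of particular interest, because it interpolates between a planar spectrum and the circular ensemble, where the cyclic order is conserved.
\item For real matrices, eigenvalues collide on the real axis. A rule for continuing the labels through the collisions is needed before the question can be posed.
\end{enumerate}

\end{document}
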